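# Error Bounds for Linear Complementarity Problems without Monotonicity: Necessary and Sufficient Conditions and Exact Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian proved that the distance to the solution set of a monotone linear complementarity problem with a nondegenerate solution is globally bounded by a multiple of the violation $r$ of the three defining conditions. For a solvable problem with an arbitrary matrix, we give necessary and sufficient conditions for this bound, together with an explicit constant. The conditions need only be checked at the vertices and extreme rays of the feasible region. We also determine the exact order of the best global bound in terms of $r$ for every solvable problem. For small $r$ the order is $r$ or $r^{1/2}$, or the bound does not tend to zero. For large $r$ it is $r^{1/2}$, $r$ or $r^2$, or the bound is infinite. Each case is characterized. In particular, every solvable copositive-plus problem has a global bound of order $r^{1/2}+r^2$, and both exponents are best possible for that class. The characterizations extend to all solvable quadratic programs, convex or not.

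**Key Words:** Linear complementarity, global error bounds, nonconvex quadratic programming, copositive-plus matrices

**Abbreviated Title:** Error Bounds without Monotonicity

## 1. Introduction

Let $M$ be an arbitrary real $n\times n$ matrix, let $q\in R^n$, and suppose that the linear complementarity problem (LCP)

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1.1}$$

has a nonempty solution set $\bar X$. We measure the violation of (1.1) by the residual

$$r(x):=\big\|\big(-Mx-q,\ -x,\ x(Mx+q)\big)_+\big\|_\infty . \tag{1.2}$$

Mangasarian [12, Theorem 2.6] showed that if $M$ is positive semidefinite and some solution $\bar x$ is nondegenerate, meaning $\bar x+M\bar x+q>0$, then for some constant $\mu$

$$\operatorname{dist}(x,\bar X)\le \mu\, r(x)\qquad \text{for all } x\in R^n. \tag{1.3}$$

For positive semidefinite $M$ without nondegeneracy, the result of Mangasarian and Shiau [14] implies

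$$\operatorname{dist}(x,\bar X)\le \mu\,\big(r(x)^{1/2}+r(x)\big)\qquad \text{for all } x\in R^n. \tag{1.4}$$

Ferris and Mangasarian [4] showed that, for monotone problems, nondegeneracy is necessary even for the restriction of (1.3) to feasible points. Ferris and Pang [5] studied the corresponding properties of affine variational inequalities.

The closest results for nonmonotone problems concern the piecewise affine residual $\|\min(x,Mx+q)\|$. Mangasarian and Ren [13] proved that it is a global error bound for $R_0$-matrices, and Luo and Tseng [9] characterized the data $(M,q)$ for which it is one; see also Gowda [6]. For quadratic residuals such as (1.2), Luo and Pang [10] and Luo and Sturm [11] obtained the exponent $1/2$ on bounded sets. Global exponents for a single quadratic without linear constraints appear in [11, 15]. There are also general criteria for global error bounds in terms of slopes [1] or sequences [7], but these do not identify the data $(M,q)$ for which (1.3) holds.

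In this paper we assume only solvability. Our first principal result (Theorem 2.6) gives three conditions that together are necessary and sufficient for (1.3). The first is the linearization property that Mangasarian derived from nondegeneracy. The other two concern linearizations at infinity and hold automatically for monotone problems. They are needed because, far from the origin, a small infeasibility can cancel a large complementarity gap. Our second principal result (Theorem 2.8) finds the exact order of the best bound in terms of $r$, both for small and for large residuals. It yields a characterization of (1.4) (Corollary 2.9) and divides all square matrices into three classes (Corollary 2.10). In particular, (1.4) holds for every solvable $q$ if and only if $M$ is positive semidefinite or an $R_0$-matrix. Both theorems are proved for general solvable quadratic programs.

We use the following notation. The scalar product is written $xy$, and $x_+$ is the componentwise positive part of $x$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its subordinate matrix norm, and distances are Euclidean. Other norms would affect only the constants. The $i$th row of $A$ is $A_i$. Following [3], $M$ is an $R_0$-matrix if (1.1) with $q=0$ has only the zero solution. It is copositive-plus if $xMx\ge0$ for all $x\ge 0$, with equality only when $(M+M^T)x=0$. We write $\varphi(t)\asymp t^a$ at zero (at infinity) if $\varphi(t)/t^a$ lies between two positive constants for all sufficiently small (large) $t>0$.

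## 2. Results

We work with the quadratic program $\min_{x\in X}f(x)$, where

$$X:=\{x\mid Ax\ge b\},\qquad f(x):=\tfrac12xQx+cx+\gamma,\qquad Q=Q^T. \tag{2.1}$$

Throughout, the minimum is assumed to be attained, and $\gamma$ is chosen so that its value is zero. The solution set is $\bar X$, and we exclude the trivial case $\bar X=R^n$. Put

$$r(x):=\|(b-Ax,\ f(x))_+\|_\infty,\qquad \varphi(t):=\sup\{\operatorname{dist}(x,\bar X)\mid r(x)\le t\}. \tag{2.2}$$

Thus $\varphi$ is the least nondecreasing function, with values in $[0,\infty]$, such that $\operatorname{dist}(x,\bar X)\le\varphi(r(x))$ on $R^n$. A solvable LCP is the case

$$A=\begin{bmatrix}M\\ I\end{bmatrix},\quad b=\begin{bmatrix}-q\\ 0\end{bmatrix},\quad Q=M+M^T,\quad c=q,\quad \gamma=0,$$

and then $r$ is the residual (1.2).

Define the cones

$$U:=\{d\mid Ad\ge0\},\qquad K:=\{d\in U\mid dQd=0\},\qquad U(d):=\{u\in U\mid uQd=0\}.$$

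For $\bar x\in\bar X$ and $d\in K$ define the polyhedral sets

$$S(\bar x):=\{y\in X\mid \nabla f(\bar x)(y-\bar x)=0\},\qquad T(d):=\{y\in X\mid \nabla f(y)d=0\}.$$

For the LCP, $K$ is the solution set of (1.1) with $q=0$, and

$$S(\bar x)=\{y\in X\mid y(M\bar x+q)+\bar x(My+q)=0\},$$

$$T(d)=\{y\in X\mid yMd+d(My+q)=0\}.$$

Thus $S(\bar x)$ is the linearized solution set of [12], and $T(d)$ is its counterpart at infinity.

**2.1 Definition** We consider the following conditions.

- **(H1)** $S(\bar x)\subset\bar X$ for every $\bar x\in\bar X$.
- **(H2)** $T(d)\subset \bar X$ for every $d\in K$ with $Qd\ne0$.
- **(H3)** Either $Q$ is positive semidefinite, or $T(d)\neq\emptyset$ for every $d\in K$.
- **(H4)** For every $d\in K$ with $Qd\ne0$ there is an $\bar x\in \bar X$ with $\bar x+U(d)\subset\bar X$.
- **(H5)** Either $Q$ is positive semidefinite, or $cd=0$ for every $d\in K$ with $Qd=0$.

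Condition (H1) is the minimum principle sufficiency of [4]. The first three conditions will characterize (1.3). The last two govern large residuals.

To handle points and directions together, write $\hat y:=(y,1)$ and $\tilde d:=(d,0)$, and set

$$C:=\{(x,\tau)\mid Ax\ge\tau b,\ \tau\ge0\},\qquad \langle (x,\tau),(y,\xi)\rangle:=xQy+\xi\, cx+\tau\, cy+2\gamma\tau\xi .$$

This symmetric bilinear form satisfies

$$\langle\hat v,\hat y\rangle=2f(v)+\nabla f(v)(y-v),\qquad \langle\tilde d,\hat y\rangle=\nabla f(y)d,\qquad \langle\tilde d,\tilde u\rangle=dQu .$$

Since $f\ge0$ on $X$, scaling and continuity give $\langle g,g\rangle\ge0$ on $C$. Call $g\in C$ *null* if $\langle g,g\rangle=0$. Expanding $\langle g+\varepsilon h,g+\varepsilon h\rangle\ge 0$ and letting $\varepsilon\downarrow0$ shows that

$$\langle g,h\rangle\ge0\qquad\text{if } g \text{ is null and } h\in C. \tag{2.3}$$

In particular, $\nabla f(\bar x)(y-\bar x)\ge0$ and $\nabla f(y)d\ge0$ for $\bar x\in\bar X$, $d\in K$ and $y\in X$. We also have, for $d\in K$, $x\in R^n$ and $s\in R$,

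$$f(x+sd)=f(x)+s\nabla f(x)d,\qquad \nabla f(x+sd)d=\nabla f(x)d. \tag{2.4}$$

Let $N:=n+1$. The first lemma expresses $f(y)$, for feasible $y$, as a sum without cancellation. Its subdivision step is the idea behind the copositivity test of Bundfuss and Dür [2].

**2.2 Lemma** (Representation without cancellation) There is a finite set $G\subset C$, consisting of points $\hat v$ and of directions $\tilde d$ with $\|d\|=1$, such that every $y\in X$ has a representation

$$\hat y=\sum_{g\in J}\lambda_g\,g,\qquad J\subset G,\quad |J|\le N,\quad \lambda_g>0,\quad \langle g,h\rangle\ge0\ \text{ for all } g,h\in J. \tag{2.5}$$

For the LCP, $G$ may be taken to consist of the vertices and unit extreme directions of $X$.

**Proof** For the LCP the form equals $x(My+\xi q)+y(Mx+\tau q)$, which is nonnegative on $C\times C$. Since $X$ contains no line, its vertices and extreme directions generate $C$, and Carathéodory's theorem gives (2.5).

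In general, call a finite subset of $C$ *compatible* if the form is nonnegative on all its pairs. We show by induction on dimension that each pointed polyhedral cone $P\subset C$ is a finite union of cones generated by compatible sets. This is trivial for $P=\{0\}$.

Suppose that $P$ contains a null $g\ne0$. For $h\in P$, pointedness gives a largest $s\ge 0$ with $h-sg\in P$, and this vector lies in a proper face of $P$. Apply the induction hypothesis to the proper faces and adjoin $g$ to each resulting set. The enlarged sets are compatible by (2.3), and their cones cover $P$.

Otherwise $P$ is generated by a polytope on which $\langle g,g\rangle>0$. By compactness and uniform continuity, $\langle g,h\rangle>0$ for any two sufficiently close elements of this polytope. Divide it into finitely many polytopes of small diameter and take their vertex sets. This completes the induction.

Now apply the result to the intersection of $C$ with each orthant, normalize the generators, and use Carathéodory's theorem. ∎

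Fix such a set $G$. In (2.5) the weights of the points sum to one, so some point has weight at least $1/N$. Moreover

$$2f(y)=\sum_{g\in J}\lambda_g\langle g,\hat y\rangle=\sum_{g,h\in J}\lambda_g\lambda_h\langle g,h\rangle, \tag{2.6}$$

and every term is nonnegative. Applying this to a solution shows that $G$ contains a point $\hat v_0$ with $v_0\in\bar X$.

Let $\rho$ be the maximum of $1$ and the norms $\|v\|$, $\hat v\in G$. Let $\beta$ be the minimum of $1$ and the positive values of $\langle g,h\rangle$, $g,h\in G$. By Hoffman's theorem [8] there is a $\sigma>0$ with $\operatorname{dist}(x,X)\le\sigma\|(b-Ax)_+\|_\infty$ for all $x$. Put

$$L:=N(2\rho\|Q\|+\|c\|),\qquad \kappa:=2N+2\sigma L+\sigma^2\|Q\|. \tag{2.7}$$

**2.3 Lemma** (Estimates for feasible points) Let $y\in X$.

(a) Let $g\in G$ be null and let $F:=\{z\in X\mid\langle g,\hat z\rangle=0\}$. If $F=\emptyset$, then $\langle g,\hat y\rangle\ge\beta$. Otherwise $\operatorname{dist}(y,F)\le2\rho\langle g,\hat y\rangle/\beta$.

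(b) If $f(y)<\beta/(2N^2)$, then $\operatorname{dist}(y,\bar X)\le2N\rho\,(2f(y)/\beta)^{1/2}$.

**Proof** Represent $y$ by (2.5).

(a) By (2.3), the elements $h\in J$ with $\langle g,h\rangle\ne0$ have total weight at most $\langle g,\hat y\rangle/\beta$. If $F=\emptyset$, they include all the points of $J$, whose total weight is one.

If $F\ne\emptyset$, representing an element of $F$ and using (2.3) shows that $G$ contains a point $\hat v$ with $v\in F$. Among the $h\in J$ with $\langle g,h\rangle\ne0$, replace the points by $\hat v$ and delete the directions. This produces an element of $F$, and it moves $y$ by at most $2\rho$ times the total weight involved.

(b) Let $\theta:=(2f(y)/\beta)^{1/2}<1/N$. By (2.6), $\langle g,h\rangle=0$ whenever $\lambda_g,\lambda_h>\theta$, including when $g=h$. Some point $\hat v\in J$ has weight greater than $\theta$. Among the elements of weight at most $\theta$, replace the points by $\hat v$ and delete the directions. The result is a solution within distance $2N\rho\theta$ of $y$. ∎

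All our upper bounds come from the next proposition. Projecting a point onto $X$ may increase $f$ by an amount that grows with $\|\nabla f\|$. We control this increase by the largest relevant weight in (2.5), which also appears as a factor in (2.6) and therefore cancels.

**2.4 Proposition** (Alternatives for an arbitrary point) Let $x\in R^n$, let $r:=r(x)$, and let $y$ be the projection of $x$ on $X$, so that $\|x-y\|\le\sigma r$. At least one of the following holds.

(I) We have $r\ge\beta/(N\kappa)$ and
$$\operatorname{dist}(y,\bar X)\le(3N\rho\kappa r+\eta)/\beta,$$
where $0\le\eta\le\kappa^2r^2/\beta$. In addition, $\eta\le\kappa r$ if $Q$ is positive semidefinite, and $\eta=0$ if $cd=0$ for all $\tilde d\in G$ with $Qd=0$.

(II) There is a $\hat v\in G$ with $v\in\bar X$ and $\langle\hat v,\hat y\rangle\le\kappa r$. Moreover $2f(y)\le\kappa r$ and $\operatorname{dist}(y,\bar X)\le3N\rho+\kappa r/\beta$.

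(III) There is a $\tilde d\in G$ with $d\in K$, $Qd\ne0$ and $\langle\tilde d,\hat y\rangle\le\kappa r$.

**Proof** Represent $y$ by (2.5), and call a direction $\tilde d\in J$ *flat* if $Qd=0$. A flat direction is null, so $cd=\langle\tilde d,\hat v_0\rangle$ is either zero or at least $\beta$. Write $y=y_0+k$, where $k$ is the contribution of the flat directions. Then $y_0\in X$ and $Qk=0$. Put $\eta:=ck\ge0$.

Let $g$ be an element of largest weight $\lambda$ among the points and nonflat directions in $J$. Since $\lambda\ge1/N$,

$$\|y_0\|\le\rho+N\lambda\le2N\rho\lambda,\qquad \|\nabla f(y)\|=\|Qy_0+c\|\le L\lambda .$$

Expanding $f(x)$ about $y$ and using (2.6), we obtain

$$\lambda\langle g,\hat y\rangle+\eta\ \le\ 2f(y)\ \le\ 2r+2\sigma L\lambda r+\sigma^2\|Q\|r^2\ \le\ \kappa r\max\{\lambda,r\}. \tag{2.8}$$

Let $k'$ be the part of $k$ contributed by directions with $cd=0$. Then $v_0+k'\in\bar X$ and $\|k-k'\|\le\eta/\beta$. Hence

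$$\operatorname{dist}(y,\bar X)\le\|y_0-v_0\|+\eta/\beta\le3N\rho\lambda+\eta/\beta. \tag{2.9}$$

Suppose first that $\lambda\le\kappa r/\beta$. Then $r\ge\beta/(N\kappa)$. Since $\kappa/\beta\ge1$, (2.8) gives $\eta\le\kappa^2r^2/\beta$. If $Q$ is positive semidefinite, then (2.3) and convexity give

$$\eta=\nabla f(v_0)k\le\nabla f(v_0)(y-v_0)\le f(x)+\|\nabla f(v_0)\|\,\sigma r\le(1+\sigma L)r\le\kappa r.$$

Together with (2.9) and the definition of $\eta$, this proves (I).

Suppose next that $\lambda>\kappa r/\beta$. Then $\lambda>r$, and (2.5) and (2.8) give

$$\lambda\langle g,g\rangle\le\langle g,\hat y\rangle\le\kappa r<\lambda\beta .$$

By the definition of $\beta$, $g$ is null. If $g$ is a direction, (III) holds. If $g$ is a point, then $\lambda\le1$, so (2.8) gives $\eta\le2f(y)\le\kappa r$. Now (II) follows from (2.9). ∎

We turn to lower bounds.

**2.5 Proposition** (Consequences of the failure of each condition)

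(a) If (H1) fails, there is a $\delta>0$ with $\varphi(t)\ge\delta t^{1/2}$ for all small $t>0$.

(b) If (H2) fails, then $\inf_{t>0}\varphi(t)>0$.

(c) If (H4) fails, then $\varphi(t)=\infty$ for all large $t$.

(d) If (H5) fails, there is a $\delta>0$ with $\varphi(t)\ge\delta t^2$ for all large $t$.

Furthermore, (H4) and (H5) together imply (H3).

**Proof** (a) Take $\bar x\in\bar X$ and $y\in S(\bar x)$ with $f(y)>0$, and put $u:=y-\bar x$. For $0<s\le1$, the point $\bar x+su$ is feasible and has residual $s^2f(y)$. Since $uQu=2f(y)>0$, there is an $\varepsilon>0$ such that $u'Qu'>0$ whenever $\|u'-u\|\le\varepsilon$. If $\bar x+su'$ is feasible for such a $u'$, then (2.3) gives $f(\bar x+su')\ge\frac12s^2u'Qu'>0$. Thus $\operatorname{dist}(\bar x+su,\bar X)\ge\varepsilon s$, which proves (a).

(b) Take $d\in K$ with $Qd\ne0$, and $y\in T(d)$ with $f(y)>0$. Choose $\varepsilon>0$ so that $f(y+p)>0$ for $\|p\|\le\varepsilon$. If $s\ge0$, $\|p\|\le\varepsilon$ and $z:=y+p+sd$ is feasible, then (2.3) and (2.4) give

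$$f(z)=f(y+p)+s\nabla f(z)d>0.$$

Hence $\operatorname{dist}(y+sd,\bar X)\ge\varepsilon$ for all $s\ge0$.

Choose $\theta$ with $\theta\|Qd\|^2>f(y)$, and let $x_s:=y+sd-(\theta/s)Qd$. By (2.4),

$$f(x_s)=f\big(y-(\theta/s)Qd\big)-\theta\|Qd\|^2,$$

which is negative for large $s$. Since $y+sd\in X$, it follows that $r(x_s)\to0$ as $s\to\infty$, while $\liminf\operatorname{dist}(x_s,\bar X)\ge\varepsilon$.

(c) Since $\varphi$ is nondecreasing, it suffices to derive (H4) when $\varphi$ is finite everywhere. Let $d\in K$ with $Qd\ne0$. Fix $y\in X$, and fix $p$ with $\nabla f(y+p)d<0$, which is possible because $Qd\neq 0$.

Let $E$ be the set of indices $i$ such that $A_iu'>0$ for some $u'\in U(d)$. By summing such vectors, choose $u\in U(d)$ with $A_iu>0$ for all $i\in E$. If some $u'\in U(d)$ has $u'Qu'>0$, add a large multiple of it to $u$, so that $uQu>0$ as well.

For each $s>0$, (2.4) and $uQd=0$ give

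$$f(y+p+su+s'd)=f(y+p+su)+s'\nabla f(y+p)d .$$

Choose $s'\ge0$, depending on $s$, so that this is negative. The point $y+p+su+s'd$ then has residual at most $\|Ap\|_\infty$. Hence there is a solution

$$z_s=su+s'd+w_s,\qquad \|w_s\|\le\|y+p\|+\varphi(\|Ap\|_\infty).$$

For large $s$ we have $A_iz_s>b_i$ for all $i\in E$. The other rows of $A$ vanish on $U(d)$. So for each $u'\in U(d)$, both $u'$ and $-u'$ are feasible directions at $z_s$, and therefore $\nabla f(z_s)u'=0$. In particular

$$0=\nabla f(z_s)u=s\,uQu+\nabla f(w_s)u$$

for all large $s$. As $w_s$ is bounded, $uQu=0$. By the choice of $u$, it follows that $u'Qu'=0$ for all $u'\in U(d)$. Thus $f(z_s+u')=0$ for these $u'$, and $z_s+U(d)\subset\bar X$ for large $s$.

(d) Here $Q$ is not positive semidefinite, and there is a $d\in K$ with $Qd=0$ and $cd>0$. Choose $p$ with $\frac12pQp+cd<0$. Fix $\bar x\in\bar X$ and let $x_s:=\bar x+s^2d+sp$. For large $s$,

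$$f(x_s)=s\nabla f(\bar x)p+s^2\big(\tfrac12pQp+cd\big)<0,$$

and so $r(x_s)\le s\|Ap\|_\infty$.

Choose $\varepsilon>0$ with $\varepsilon\|A_i\|\le\frac12A_id$ whenever $A_id>0$. Let $z:=\bar x+s^2(d+w)$ be feasible, with $\|w\|\le\varepsilon$. Then $z-\frac12s^2d$ is feasible too: the constraints with $A_id=0$ are unchanged, and the others hold by the choice of $\varepsilon$. Consequently $f(z)\ge\frac12s^2cd>0$. It follows that $\operatorname{dist}(x_s,\bar X)\ge\varepsilon s^2-s\|p\|$, which proves (d).

Finally, assume (H4) and (H5), suppose that $Q$ is not positive semidefinite, and let $d\in K$. If $Qd=0$, then $cd=0$ and $T(d)=X$. If $Qd\ne0$, then $d\in U(d)$, so the point $\bar x$ of (H4) satisfies $f(\bar x+d)=0$. By (2.4), $\bar x\in T(d)$. Thus (H3) holds. ∎

We can now state the first principal result.

**2.6 Theorem** (Characterization of the global linear error bound) For a solvable LCP with an arbitrary matrix, and more generally for the solvable program (2.1), the following are equivalent.

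(i) There is a $\mu$ such that $\operatorname{dist}(x,\bar X)\le\mu\,r(x)$ for all $x\in R^n$.

(ii) Conditions (H1), (H2) and (H3) hold.

(iii) Conditions (H1), (H2) and (H3) hold when $\bar x\in\bar X$ and $d\in K$ are restricted to the points and directions of $G$. For the LCP, these may be taken to be the vertices and extreme directions of $X$.

(iv) For all $x\in R^n$,
$$\operatorname{dist}(x,\bar X)\le\Big(\sigma+\frac{4(n+1)\rho\kappa}{\beta}\Big)\,r(x). \tag{2.10}$$

**Proof** If (i) holds, then $\varphi(t)\le\mu t$. Proposition 2.5 gives (H1), (H2), (H4) and (H5), and hence (H3). The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are immediate.

Assume (iii) and apply Proposition 2.4 to $x$. It suffices to show that $\operatorname{dist}(y,\bar X)\le4N\rho\kappa r/\beta$.

In case (I), this follows if $\eta\le\kappa r$, which is true when $Q$ is positive semidefinite. Otherwise each $\tilde d\in G$ with $Qd=0$ has $T(d)\ne\emptyset$, that is, $cd=0$. Then $\eta=0$.

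In case (II) we have $v\in S(v)\subset\bar X$, and Lemma 2.3(a) gives $\operatorname{dist}(y,\bar X)\le2\rho\kappa r/\beta$.

In case (III), the relations $dQd=0$ and $Qd\ne0$ show that $Q$ is not positive semidefinite. Hence $\emptyset\ne T(d)\subset\bar X$, and Lemma 2.3(a) gives the same estimate. ∎

**2.7 Remark** If $M$ is positive semidefinite, then $Qd=0$ for all $d\in K$, so (H2)–(H5) hold automatically. A nondegenerate solution then gives $S(\bar x)=\bar X$ for every solution $\bar x$ [12, Lemma 2.2], and hence (H1). Mangasarian's bound is therefore a special case of Theorem 2.6, apart from the value of the constant. We do not claim that the constant in (2.10) is smaller than his, or that it can be computed efficiently.

The second principal result determines what remains true when (1.3) fails.

**2.8 Theorem** (Exact order of the best global error bound) Consider a solvable LCP with an arbitrary matrix, or more generally the solvable program (2.1) with $\bar X\ne R^n$.

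For small residuals:

(a) If (H1) and (H2) hold, then $\varphi(t)\asymp t$ at zero.

(b) If (H2) holds and (H1) fails, then $\varphi(t)\asymp t^{1/2}$ at zero.

(c) If (H2) fails, then $\inf_{t>0}\varphi(t)>0$.

For large residuals:

(d) If (H4) and (H5) hold, then $\varphi(t)\asymp t$ at infinity, with one exception. If $uQu>0$ whenever $Au\ne0$, then $\varphi(t)\asymp t^{1/2}$ at infinity. For the LCP, the exception occurs exactly when $M$ is positive definite.

(e) If (H4) holds and (H5) fails, then $\varphi(t)\asymp t^2$ at infinity.

(f) If (H4) fails, then $\varphi(t)=\infty$ for all large $t$.

**Proof** Proposition 2.5 gives (c), (f) and the lower bounds in (b) and (e). Below, $x$, $y$ and $r$ are as in Proposition 2.4, and the constants in $O(\cdot)$ do not depend on $x$.

*Small residuals.* Assume (H2), and let $r<\beta/(N\kappa)$. This excludes case (I). In case (III) we have $\langle\tilde d,\hat y\rangle<\beta$, so Lemma 2.3(a) gives $T(d)\ne\emptyset$ and $\operatorname{dist}(y,\bar X)=O(r)$. In case (II), Lemma 2.3(a) gives $\operatorname{dist}(y,\bar X)=O(r)$ if (H1) holds. Without (H1), the inequality $2f(y)\le\kappa r$ and Lemma 2.3(b) give $\operatorname{dist}(y,\bar X)=O(r^{1/2})$ for small $r$. Since $\|x-y\|\le\sigma r$, the upper bounds in (a) and (b) follow.

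For the lower bound in (a), take $z\notin\bar X$ and a solution $\bar z$ nearest to it. For $0\le s\le1$, the point $\bar z+s(z-\bar z)$ has distance $s\|z-\bar z\|$ from $\bar X$ and residual $O(s)$.

*Large residuals.* Assume (H4), and let $r\ge0$ be arbitrary. For each of the finitely many $\tilde d\in G$ with $d\in K$ and $Qd\ne0$, fix $\bar x_d$ with $\bar x_d+U(d)\subset\bar X$.

In case (III), let $u$ be the contribution to (2.5) of the directions lying in $U(d)$. By (2.3), the remaining directions have total weight at most $\kappa r/\beta$. Hence

$$\operatorname{dist}(y,\bar X)\le\|y-\bar x_d-u\|\le\rho+\|\bar x_d\|+\kappa r/\beta=O(1+r).$$

Case (II) also gives $O(1+r)$. Case (I) gives $O(r+r^2)$ in general, and $O(r)$ under (H5). So $\varphi(t)=O(t^2)$ at infinity, and $\varphi(t)=O(t)$ under (H5). This completes (e).

It remains to finish (d). Fix $\bar x\in\bar X$. Outside the exceptional case there is a $u$ with $uQu\le0$ and $Au\ne0$. Changing its sign if necessary, we have $A_iu<0$ for some $i$. As $s\to\infty$, the distance from $\bar x+su$ to $X$ grows linearly, while its residual is $O(s)$. Hence $\varphi(t)\asymp t$.

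In the exceptional case $Q$ is positive semidefinite, because $Au=0$ implies $u\in U$ and so $uQu\ge0$. Also $\ker Q\subset\ker A$. For $u\in\ker Q$ we have $\pm u\in K$, and so $cu=0$ by (2.3). Thus $f$ is invariant under translation by $\ker Q$, and $\bar x+\ker Q\subset\bar X$. In particular $Q\ne0$.

Put $\pi(x):=\operatorname{dist}(x,\bar x+\ker Q)$. Since $Q$ is positive definite on $(\ker Q)^\perp$, there are $\delta,\omega>0$ with $f(x)\ge\delta\pi(x)^2-\omega$ for all $x$. Hence $\operatorname{dist}(x,\bar X)\le\pi(x)=O(1+r^{1/2})$, and $\pi$ is bounded on $\bar X$. For a unit vector $u\perp\ker Q$ and large $s$, the point $\bar x+su$ therefore has distance at least $s-O(1)$ from $\bar X$ and residual $O(s^2)$. Thus $\varphi(t)\asymp t^{1/2}$. ∎

Since $\varphi$ is nondecreasing and $\varphi(0)=0$, estimates $O(t^a)$ at zero and $O(t^{a'})$ at infinity combine into a bound $\mu(t^a+t^{a'})$ for all $t\ge0$. We use this in the next two corollaries.

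**2.9 Corollary** (Characterization of the square root bound) For a solvable LCP with an arbitrary matrix, (1.4) holds for some $\mu$ if and only if (H2) and (H3) hold.

**Proof** By Theorem 2.8, (1.4) is equivalent to (H2), (H4) and (H5). These imply (H3) by Proposition 2.5. Conversely, assume (H2) and (H3). Then (H5) holds, because when $Qd=0$ the set $T(d)$ is nonempty only if $cd=0$. If $d\in K$ and $Qd\ne0$, then $Q$ is not positive semidefinite, so there is a $y\in T(d)$. We have $y+U(d)\subset T(d)\subset\bar X$, which gives (H4). ∎

Call $q$ *solvable* if (1.1) has a solution, and *generic* if it is not a linear combination of fewer than $n$ columns of $[I\ \ {-M}]$. Almost every $q$ is generic and every $q>0$ is solvable. So each $M$ has generic solvable vectors $q$.

**2.10 Corollary** (Classification of matrices) Every square matrix $M$ belongs to exactly one of the following classes.

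(i) $M$ is positive semidefinite or an $R_0$-matrix. Then (1.4) holds for every solvable $q$, and (1.3) holds for every generic solvable $q$.

(ii) $M$ is not in class (i), but $(M+M^T)d=0$ for all $d\in K$. Then for every solvable $q$ there is a $\mu$ such that
$$\operatorname{dist}(x,\bar X)\le\mu\big(r(x)^{1/2}+r(x)^2\big)\qquad\text{for all }x\in R^n. \tag{2.11}$$
For every generic solvable $q$, $\varphi(t)\asymp t$ at zero and $\varphi(t)\asymp t^2$ at infinity.

(iii) $(M+M^T)d\ne0$ for some $d\in K$. Then for every generic solvable $q$, $\varphi(t)=\infty$ for all large $t$.

Consequently, (1.4) holds for every solvable $q$ if and only if $M$ is in class (i). Every solvable copositive-plus problem satisfies (2.11).

**Proof** In classes (i) and (ii) we have $K\subset\ker Q$, so (H2) and (H4) are vacuous. In class (i), (H3) and (H5) hold as well. Theorem 2.8 gives the bounds asserted for every solvable $q$.

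Now let $q$ be generic, let $\bar x$ be a solution, and put $\bar w:=M\bar x+q$. By complementarity, the representation $q=\bar w-M\bar x$ uses at most $n$ columns of $[I\ \ {-M}]$. By genericity it uses exactly $n$, and they are linearly independent. Hence $\bar X$ is finite and every solution is nondegenerate.

If $y\in S(\bar x)$, then $y_i=0$ when $\bar w_i>0$, and $(My+q)_i=0$ when $\bar x_i>0$. So $y\in\bar X$, and (H1) holds. This gives (1.3) in class (i) and the order at zero in class (ii).

Outside class (i) there is a nonzero $d\in K$, and the finite set $\bar X$ contains no ray. In class (ii), (2.4) therefore forces $qd\ne0$, so (H5) fails. In class (iii), take $d\in K$ with $Qd\ne0$. Then (H4) fails because $U(d)$ contains the ray through $d$. Theorem 2.8(e) and (f) give the remaining orders.

Finally, a copositive-plus matrix lies in class (i) or (ii) by definition, and (1.4) implies (2.11) with a larger constant. ∎

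**2.11 Remark** The following examples show that (1.3) can hold outside class (i), that each of (H1), (H2) and (H3) can fail alone, and that both exponents in (2.11) are needed for copositive-plus matrices.

(a) Let
$$M=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad q=(1,0).$$
This matrix is neither positive semidefinite nor $R_0$. Here $X=R^2_+$ and $\bar X=K=\{0\}\times R_+$. Both $S(0)$ and $T((0,1))$ equal $\bar X$, so (1.3) holds by Theorem 2.6(iii).

(b) For the example $M=1$, $q=0$ of [12], only (H1) fails. The order at zero is $t^{1/2}$.

(c) Let
$$M=\begin{bmatrix}0&1&0\\-2&0&0\\0&0&-1\end{bmatrix},\qquad q=(0,0,1).$$
Then $X=\{0\}\times R_+\times[0,1]$ and $\bar X=\{0\}\times R_+\times\{0,1\}$. We have $S(\bar x)=\{y\in X\mid y_3=\bar x_3\}$. The cone $K$ is generated by $d=(0,1,0)$, for which $Qd\neq0$ and $T(d)=X$. So (H1) and (H3) hold and (H2) fails. For $s>0$, the point $(1/(4s),s,1/2)$ has residual $1/(2s)$ and distance at least $1/2$ from $\bar X$.

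(d) Let
$$M=\begin{bmatrix}0&1\\-2&0\end{bmatrix},\qquad q=(1,1).$$
Then $X=[0,\frac12]\times R_+$, $f(x)=x_1+x_2-x_1x_2$ and $\bar X=S(0)=\{0\}$. The cone $K$ is generated by $d=(0,1)$, and $T(d)=\emptyset$. So (H1) and (H2) hold and (H3) fails. Feasible points satisfy $\|x\|\le2f(x)$, yet $r(2,s)=3$ for all $s\ge0$. Halving the second row of $(M,q)$ gives a nondegenerate monotone problem with the same feasible and solution sets. Thus a positive row scaling can destroy (1.3).

(e) Let
$$M=\begin{bmatrix}0&0&0\\0&1&4\\0&0&1\end{bmatrix},\qquad q=(1,1,1).$$
This matrix is copositive-plus, and the unique solution $0$ is nondegenerate. For $s\ge1$, the point $(s^2,s,-s)$ has residual $3s-1$ and distance at least $s^2$ from the solution.

Finally, the perturbation argument of [12, Corollary 2.15] now applies without monotonicity.

**2.12 Corollary** (Global upper Lipschitz continuity for nonnegative perturbations) Let (1.1) be solvable and satisfy (H1), (H2) and (H3), and let $\mu$ be the constant in (2.10). If $q'\ge q$ and $x'$ solves (1.1) with $q'$ in place of $q$, then

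$$\operatorname{dist}(x',\bar X)\le\mu\|q'-q\|_\infty .$$

**Proof** We have $x'\ge0$, $-Mx'-q\le q'-q$ and $x'(Mx'+q)=-x'(q'-q)\le0$. Hence $r(x')\le\|q'-q\|_\infty$, and Theorem 2.6 applies. ∎
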